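# Physics-Informed Gaussian Process Regression Can Fail for Every Information Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear partial differential equation (PDE) can be solved by conditioning a Gaussian process (GP) on finitely many linear observations of its solution. Any bounded linear functional on a Banach path space such as $C^p(\overline D)$ may be observed. One might therefore expect that a prior with full support can always be made to converge by choosing the observations well. We show that this is false. Within any relative distance of a Matérn covariance, we construct a prior whose worst-case error over a Hölder ball stays above a positive constant for *every* finite set of linear observations and *every* noise covariance. In dimension $d$, this happens for solutions with up to $d/2$ more derivatives than the error norm measures. The threshold is sharp, since above it every prior with full support can be made to converge. There, our prior loses exactly a factor $\sqrt n$ against the classical rate for $n$ observations. For $d\ge2$ we also construct *stationary* priors that fail below the threshold $(d-1)/2$. Previous counterexamples concern one observation scheme, whereas ours exclude all schemes at once.

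## 1 Introduction

Gaussian processes offer a common language for mechanistic and empirical information. Pförtner, Steinwart, Hennig and Wenger (2022) prove that a GP with paths in a separable Banach space of functions can be conditioned on any finite number of bounded linear functionals. Collocation, finite volume and Galerkin equations, boundary conditions and physical measurements all become observations of the same kind.

**Choosing the observations.** Once the prior is fixed, designing a solver amounts to choosing an *information operator*, that is, the functionals to observe and the noise to assign to them. Two facts suggest that a good choice always exists.

- *Hilbert path spaces.* Observing the leading Karhunen–Loève coefficients makes the posterior mean an orthogonal projection. It then converges for every solution in the support of the prior.
- *Banach path spaces.* For any sufficiently rich sequence of observations, the posterior mean converges for almost every draw from the prior (Steinwart, 2024).

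Classical solutions of PDEs live in spaces such as $C^2(\overline D)$, which are not Hilbert spaces, and they are not drawn from the prior. So we ask whether, given a prior with full support, *some* information operators make the posterior mean converge for all classical solutions of a given Hölder regularity.

**Contribution.** We show that the answer is negative and determine how much regularity is needed to make it positive.

1. An arbitrarily small perturbation of a Matérn prior can *rule out every information operator*, unless the solution has more than $d/2$ derivatives to spare. We find the exact optimal rate for this prior (Theorem 1).
2. For $d\ge2$, failure also occurs for *stationary* priors with algebraically decaying spectral density, if fewer than $(d-1)/2$ derivatives are to spare (Theorem 2).
3. With more than $d/2$ derivatives to spare, *every* prior with full support admits convergent information operators (Theorem 3).

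Thus the conditioning theorem extends from Hilbert to Banach path spaces, but the existence of a convergent solver does not.

## 2 Background

### 2.1 Function Spaces and Priors

Throughout, $D\subset\mathbb R^d$ is a bounded Lipschitz domain, $p\in\mathbb N_0$, $\nu>p$ and $s=\nu+d/2$. The path space is $\mathbb B=C^p(\overline D)$. We write $\Lambda^t(\mathbb R^d)=B^t_{\infty,\infty}(\mathbb R^d)$ for the Hölder–Zygmund spaces and $\Lambda^r$ for their restrictions to $D$. For noninteger $r>0$, $\Lambda^r$ is the usual Hölder space of order $r$. For $r>p$ it embeds compactly into $\mathbb B$. A function $f\in L^1(D)$ is identified with the functional $\langle f,v\rangle=\int_Dfv$. Constants in $\lesssim$ and $\asymp$ never depend on the observations or on their number.

We call a prior, or its kernel $k$, *admissible* if it is a $\mathbb B$-valued Gaussian random variable. This is Assumption 1 of Pförtner et al. (2022). The reproducing kernel Hilbert space (RKHS) $\mathbb H$ of $k$ then embeds compactly into $\mathbb B$, and the prior has *full support* if $\mathbb H$ is dense. The covariance operator $(\mathcal K\ell)(x)=\ell[k(x,\cdot)]$ maps $\ell\in\mathbb B'$ to the Riesz representer of $\ell|_{\mathbb H}$.

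Write $k\preceq k'$ if $k'-k$ is positive semidefinite. We use two known facts.

- **(F1)** The Matérn kernel $k_\nu$, with spectral density $c(c'+|\omega|^2)^{-s}$, is admissible and has full support. Its RKHS is $H^s(D)$ with an equivalent norm (see Pförtner et al., 2022, Appendix B.4).
- **(F2)** A nonnegative quadratic form on $\mathbb B'$ that is dominated by a Gaussian covariance is itself a Gaussian covariance (Bogachev, 1998, Section 3.3). Applied to $\ell\mapsto\|\ell|_{\mathbb H}\|^2$, this shows that every kernel with $0\preceq k\preceq ck_\nu$ is admissible.

### 2.2 Information Operators and the Posterior Mean

Let $\mathcal L:\mathbb B\to\mathbb R^n$ be bounded and linear, and let $\Sigma\succeq0$ be an $n\times n$ noise covariance. Given the data $\mathcal L[u]$, a centered admissible prior has the posterior mean

$$\mathcal Pu=\mathcal K\mathcal L'(\mathcal L\mathcal K\mathcal L'+\Sigma)^\dagger\mathcal L[u] \tag{2.1}$$

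(Pförtner et al., 2022, Theorem 1). We call $\mathcal E=I-\mathcal P$ the *error operator*.

**Definition 2.1.** For $q\in\{0,\dots,p\}$ and $r>p$, the *minimal error* of the prior is

$$\operatorname{err}_n(k;r,q)=\inf_{\mathcal L,\Sigma}\ \sup_{\|u\|_{\Lambda^r}\le1}\|u-\mathcal Pu\|_{C^q(\overline D)},$$

where the infimum runs over all $\mathcal L$ and $\Sigma$ as above.

The infimum covers all collocation points, test functions and sensor positions, every nugget, and every output scale of the kernel. It also covers sequential designs driven by the posterior covariance, which does not depend on the data. A nonzero prior mean cannot reduce the supremum, because the ball is symmetric. By Jensen's inequality, adding centered noise to the data cannot reduce the expected error.

For comparison, extend $u$ to $\mathbb R^d$ by Stein's operator and truncate its wavelet expansion. This linear method uses $n$ functionals in $\mathbb B'$ and attains the *classical rate* $n^{-(r-q)/d}$.

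## 3 Limits of Learning the Solution to a Linear PDE

### 3.1 A Prior That Rules Out Every Information Operator

**Theorem 1.** *For every $\delta\in(0,1)$ there is an admissible kernel $k$ with*

$$(1-\delta)k_\nu\preceq k\preceq(1+\delta)k_\nu$$

*such that, for all $q\in\{0,\dots,p\}$, $r\in(p,s)$ and $n\ge1$,*

$$\operatorname{err}_n(k;r,q)\asymp\begin{cases}1&\text{if }r-q\le d/2,\\[2pt] n^{1/2-(r-q)/d}&\text{if }r-q>d/2.\end{cases}$$

The kernel is explicit. It has full support and its RKHS is $H^s(D)$.

On a cube, the same RKHS belongs to a series prior built from the wavelets of Cohen, Daubechies and Vial (1993). Observing the leading coefficients of that prior returns the truncated expansion, which has the classical rate. So the RKHS, known up to equivalence of norms, does not determine whether a convergent solver exists.

### 3.2 Stationary Priors

On a torus, a stationary prior with positive eigenvalues cannot fail. By observing Fourier coefficients with suitable noise variances, one can realize any smooth frequency cutoff as a posterior mean. On a domain with boundary this is no longer so.

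**Theorem 2.** *Let $d\ge2$ and $\delta\in(0,1)$, and let $\Phi_0(x-y)$ be a stationary kernel on $\mathbb R^d$ with $\widehat\Phi_0(\omega)\asymp(1+|\omega|^2)^{-s}$. There is an admissible stationary kernel $k(x,y)=\Phi(x-y)$ with*

$$(1-\delta)\widehat\Phi_0\le\widehat\Phi\le(1+\delta)\widehat\Phi_0$$

*such that, for all $q\in\{0,\dots,p\}$, $r\in(p,s)$ and $\gamma\ge0$ with $\gamma>r-q-\frac{d-1}2$,*

$$\operatorname{err}_n(k;r,q)\gtrsim n^{-\gamma/d}.$$

*In particular, $\inf_n\operatorname{err}_n(k;r,q)>0$ if $r-q<\frac{d-1}{2}$.*

The kernel is obtained by perturbing the spectral density with random signs, and almost every choice of signs works.

Both theorems imply failure for individual solutions.

**Corollary 3.1.** *Let $k$ be as in Theorem 1 and $p<r<q+\frac d2$, or as in Theorem 2 and $p<r<q+\frac{d-1}2$. For every sequence $(\mathcal L_m,\Sigma_m)$, the set of $u\in\Lambda^r$ whose posterior means converge to $u$ in $C^q(\overline D)$ is meager in $\Lambda^r$.*

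### 3.3 Sharpness

No prior with full support fails above the threshold of Theorem 1, and no prior with the same RKHS has a worse rate.

**Theorem 3.** *Let $k$ be admissible with full support, and let $q\in\{0,\dots,p\}$, $r>p$ and $r-q>d/2$.*

*(a) $\operatorname{err}_n(k;r,q)\to0$.*

*(b) If $\mathbb H=H^s(D)$ with equivalent norms and $r<s$, then $\operatorname{err}_n(k;r,q)\lesssim n^{1/2-(r-q)/d}$.*

### 3.4 Case Study: The Poisson Equation

Consider $-\Delta u=f$ in $D\subset\mathbb R^3$ with $u=g$ on $\partial D$. Take the classical solution space $C^2(\overline D)$, so that $p=q=2$, and take $\nu=5/2$ and $\delta=0.01$. For solutions in $\Lambda^{2+\alpha}$ with $0<\alpha<2$, the errors are as follows.

| Method | No convergence for | Error for the remaining $\alpha$ |
|---|---|---|
| Wavelet truncation | (none) | $\lesssim n^{-\alpha/3}$ |
| Stationary prior of Theorem 2, best observations | $\alpha<1$ | $\gtrsim n^{1/3-\alpha/3-\epsilon}$ for every $\epsilon>0$ |
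| Prior of Theorem 1, best observations | $\alpha\le3/2$ | $\asymp n^{1/2-\alpha/3}$ |

By Proposition 4.2 below, the first row can be attained with linear combinations of point values of $f$ and $g$. The data are therefore sufficient, and the loss comes from forming the posterior mean.

The reported uncertainty does not reveal this loss. The posterior variance of $\ell\in\mathbb B'$ is

$$\min_{a\in\mathbb R^n}\ \big\|(\ell-a^\top\mathcal L)|_{\mathbb H}\big\|^2+a^\top\Sigma a.$$

For both perturbations of the Matérn prior, it lies within one percent of the Matérn posterior variance, whatever $\ell$, $\mathcal L$ and $\Sigma$ are.

For $d\ge5$, the case $p=2$, $q=0$ of Corollary 3.1 shows that even uniform convergence to classical solutions can be unattainable.

### 3.5 Related Work

Pförtner et al. (2022) recover methods of weighted residuals as posterior means. Their recovery prior changes with the discretization, and their observation model involves a projection onto the trial space. Our results concern one fixed prior and data $\mathcal L[u]$ generated by the solution, so they do not contradict that construction. They show that, for some priors, freedom in the choice of test functionals cannot replace it. Steinwart (2024) and Winkle, Steinwart and Haasdonk (2025) prove convergence and rates for draws from the prior.

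Narcowich, Ward and Wendland (2006) give Sobolev error bounds for interpolating functions outside the RKHS. Theorem 3(b) is a routine variant of such bounds, included to match Theorem 1. De Marchi and Schaback (2010) bound Lebesgue constants at quasi-uniform points by $O(\sqrt n)$. Bounded Lebesgue constants are known for particular kernels (Hangelbroek, Narcowich and Ward, 2010). Ehring, Vogel and Haasdonk (2025) study their role in convergence for all continuous functions.

The closest negative results concern the population version of kernel ridge regression. Maran and Szepesvári (2026) use random Fourier eigenvalues to bound its Lebesgue constant from below. Hou and Li (2026) construct Sobolev-equivalent kernels for which its bias misses the optimal Hölder rate, including arbitrarily small perturbations of the Bessel spectrum on the torus. Perturbing a spectrum to obtain bad Hölder behavior is thus a known idea. However, these results fix the observation scheme, and periodic examples with positive eigenvalues are repaired by changing it (Section 3.2). We know of no earlier result that excludes all linear observations and all noise covariances.

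Our proofs borrow the telescoping of averaged traces from the counterexamples to the approximation problem by Enflo (1973) and Davie (1973). Here the identity *can* be approximated by finite-rank operators, and the obstruction comes from the symmetry that the prior imposes on them. The number $d/2$ is also the threshold for fitting an RKHS between a Hölder space and the bounded functions (Schölpple and Steinwart, 2023). Such an intermediate space is used in Theorem 3(a). Its absence alone does not force failure, as the wavelet prior shows.

## 4 A Symmetry Shared by All Posterior Means

The lower bounds use only the following properties of (2.1).

**Lemma 4.1.** *Every operator (2.1) can be written as $\mathcal Pu=\sum_{i=1}^n\ell_i[u]\,\mathcal K\ell_i$, where $\ell_i\in\mathbb B'$ and $\Gamma=(\ell_i[\mathcal K\ell_j])_{ij}\preceq I$. Consequently,*

$$\langle f,\mathcal E\mathcal Kg\rangle=\langle g,\mathcal E\mathcal Kf\rangle\qquad\text{for all }f,g\in L^1(D), \tag{4.1}$$

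*and, for every bounded operator $Q$ on $\mathbb H$,*

$$\Big|\sum_{i=1}^n\ell_i[Q\mathcal K\ell_i]\Big|\le n\|Q\|_{\mathbb H\to\mathbb H}. \tag{4.2}$$

Theorems 1 and 2 are proved along the same route.

1. At each scale we form an averaged trace of $\mathcal E$. At the coarsest scale it is bounded by a multiple of the worst-case error.
2. By (4.2), it is close to one at scales with many more than $n$ degrees of freedom.
3. We design the prior so that (4.1) forces the averages at neighboring scales to be close.

The third step gains the square root of the number of degrees of freedom involved. At scale $h$, there are about $h^{-d}$ of them in Theorem 1. In Theorem 2 we use a boundary layer, which has about $h^{-(d-1)}$. This explains the two thresholds.

For the upper bounds, it matters that the observations can be computed from the data of the PDE.

**Proposition 4.2.** *Let $\mathbb L\subset\mathbb B'$ be a subspace that separates the points of $\mathbb B$. On any compact subset of $\mathbb B$, every $\ell\in\mathbb B'$ is a uniform limit of elements of $\mathbb L$. Moreover, $\operatorname{err}_n$ is unchanged if the components of $\mathcal L$ are required to lie in $\mathbb L$.*

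If a boundary value problem has at most one solution in $\mathbb B$, this applies to the span of its interior and boundary collocation functionals.

## 5 Conclusion

We have shown that a prior can have full support, a Sobolev RKHS and almost the same posterior variances as a Matérn prior, and still admit no information operators that converge for all classical solutions. A guarantee that holds for all priors with full support requires more than $d/2$ additional derivatives, and this amount suffices. Stationarity lowers the requirement by at most half a derivative.

We do not know the exact threshold for stationary priors of Sobolev type. Our theorems place it in $[\frac{d-1}2,\frac d2]$. Our lower bounds make no claim about the unperturbed Matérn prior, about kernels whose shape changes with $n$, or about policies that choose functionals from the observed values.

## Appendix A. Proofs for Section 3

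We write $\|\mathcal E\|$ for the norm of $\mathcal E:\Lambda^r\to C^q(\overline D)$. Standard facts on function spaces can be found in Meyer (1992) and Triebel (2006).

### A.1 Proof of Theorem 1

The upper bounds follow from taking $\mathcal L=0$ and from Theorem 3(b). For the lower bound, we correlate consecutive wavelet levels through matrices with uniformly small entries.

**Lemma A.1.** *Let $b=2^d$ and $N_j=2b^j$. There are real $N_j\times N_{j+1}$ matrices $M_j$, $j\ge0$, with $M_jM_j^\top=bI$, such that all entries of*

$$M_j,\qquad R_j:=M_j^\top M_j-I,\qquad M_jM_{j+1}$$

*are $O(N_j^{-1/2})$.*

*Proof.* Put $e(t)=e^{2\pi\mathrm it}$. For integers $A\ne0$ and $B$, expanding the square gives the Gauss sum bound

$$\Big|\sum_{y=0}^{N-1}e\Big(\frac{Ay^2+By}N\Big)\Big|^2\le N\,\#\{t\bmod N:2At\equiv0\}\le2|A|N. \tag{A.1}$$

With $N=b^j$, define a complex $N\times bN$ matrix by

$$U_j(x,by+a)=N^{-1/2}e\Big(\frac{xy+(a+1)x^2}N\Big),\qquad 0\le x,y<N,\quad 0\le a<b.$$

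Summing over $y$ shows that $U_jU_j^*=bI$. The entry of $U_j^*U_j$ at $(by+a,by'+a')$ is

$$N^{-1}\sum_xe\Big(\frac{(y'-y)x+(a'-a)x^2}N\Big).$$

It equals $\delta_{yy'}$ if $a=a'$, and it is $O(N^{-1/2})$ by (A.1) otherwise.

The entry of $U_jU_{j+1}$ at $(x,bz+a')$ is $b^{-1/2}N^{-1}$ times a sum of exponentials over $a$ and $y$. For fixed $a$, the part of the phase that depends on $y$ is

$$\frac{(a'+1)b\,y^2+\big(x+z+2a(a'+1)\big)y}N.$$

By (A.1), this entry is also $O(N^{-1/2})$.

To obtain $M_j$, replace each entry $\zeta$ of $U_j$ by the real $2\times2$ matrix of multiplication by $\zeta$. This respects products and turns adjoints into transposes. ∎

**Step 1: The prior.** Take a compactly supported orthonormal wavelet $\psi\in C^R(\mathbb R)$ with an integer $R>2s$. Its moments up to order $R$ vanish. Put $\psi_{jm}(x)=2^{jd/2}\prod_i\psi(2^jx_i-m_i)$ for $j\ge0$ and $m\in\mathbb Z^d$. For $|t|\le2s$, the wavelet characterization of Besov spaces gives

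$$\begin{gathered}\Big\|\sum c_{jm}\psi_{jm}\Big\|_{H^s(\mathbb R^d)}^2\lesssim\sum2^{2sj}c_{jm}^2,\qquad\sum2^{2sj}\Big(\int\psi_{jm}v\Big)^2\lesssim\|v\|_{H^s(\mathbb R^d)}^2,\\ \Big\|\sum c_{jm}\psi_{jm}\Big\|_{\Lambda^t(\mathbb R^d)}\lesssim\sup2^{j(t+d/2)}|c_{jm}|.\end{gathered} \tag{A.2}$$

Fix a large $j_0$. For each $j\ge0$, choose $N_j$ wavelets of level $j+j_0$ whose supporting cubes lie in $D$, and arrange them in a row vector $\Psi_j$. Let $\Psi_j^*v$ be the column of their inner products with $v$. With $w_j=2^{-2sj}$, define

$$k(x,y)=k_\nu(x,y)+\varepsilon\sum_{j\ge0}w_j\big(\Psi_j(x)M_j\Psi_{j+1}(y)^\top+\Psi_j(y)M_j\Psi_{j+1}(x)^\top\big).$$

The series converges uniformly because $2s>d$.

Let $\ell$ be a finite combination of point evaluations. By (F1) and the dual of the first inequality in (A.2),

$$\sum_jw_j\big|\ell[\Psi_j]\big|^2\lesssim\ell[\mathcal K_\nu\ell].$$

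Since $\|M_j\|=\sqrt b$, the quadratic form of $k-k_\nu$ at $\ell$ is at most $C\varepsilon\,\ell[\mathcal K_\nu\ell]$ in absolute value. Fix $\varepsilon>0$ with $C\varepsilon\le\delta$. Then $(1-\delta)k_\nu\preceq k\preceq(1+\delta)k_\nu$, and $k$ is admissible by (F2).

Put $\Theta_j=w_j^{-1}\mathcal K_\nu\Psi_j$ and $\kappa=2^{2s}$. By orthonormality,

$$w_j^{-1}\mathcal K\Psi_j=\Theta_j+\varepsilon\Psi_{j+1}M_j^\top+\varepsilon\kappa\Psi_{j-1}M_{j-1}, \tag{A.3}$$

where terms with index $-1$ are zero.

**Step 2: The coarsest and finest scales.** Fix any $\mathcal L$ and $\Sigma$ with $n$ observations, and set

$$\beta_j=N_j^{-1}\operatorname{tr}(\Psi_j^*\mathcal E\Psi_j).$$

Clearly $|\beta_0|\lesssim\|\mathcal E\|$. By (A.2), the operators $\Psi_j\Psi_j^*$ are uniformly bounded on $\mathbb H$. Hence (4.2) gives

$$|1-\beta_j|=N_j^{-1}\Big|\sum_i\ell_i[\Psi_j\Psi_j^*\mathcal K\ell_i]\Big|\lesssim n/N_j.$$

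We can therefore choose $J$ with $2^J\lesssim n^{1/d}$ and $\beta_J\ge1/2$.

**Step 3: Neighboring scales.** By (4.1), the matrix $\Psi_j^*\mathcal E\mathcal K\Psi_{j+1}$ is the transpose of $\Psi_{j+1}^*\mathcal E\mathcal K\Psi_j$. Thus

$$\operatorname{tr}(\Psi_j^*\mathcal E\mathcal K\Psi_{j+1}M_j^\top)=\operatorname{tr}(\Psi_{j+1}^*\mathcal E\mathcal K\Psi_jM_j).$$

Insert (A.3), and use $M_jM_j^\top=bI$, $M_j^\top M_j=I+R_j$ and $bN_j=N_{j+1}$. The result is

$$\begin{aligned}\varepsilon N_{j+1}(\beta_j-\beta_{j+1})={}&\operatorname{tr}\Psi_{j+1}^*\mathcal E\big[\Theta_jM_j+\varepsilon\Psi_{j+1}R_j+\varepsilon\kappa\Psi_{j-1}M_{j-1}M_j\big]\\&-\kappa^{-1}\operatorname{tr}\Psi_j^*\mathcal E\big[\Theta_{j+1}M_j^\top+\varepsilon\Psi_{j+2}(M_jM_{j+1})^\top\big].\end{aligned} \tag{A.4}$$

Each of the five terms has the form $\operatorname{tr}\Psi_i^*\mathcal E[XY]$. Here $i\in\{j,j+1\}$, the row $X$ is $\Psi_l$ or $\Theta_l$ with $|l-j|\le2$, and by Lemma A.1 the matrix $Y$ has entries $O(2^{-jd/2})$.

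Because of the vanishing moments, $\Psi_i=(-\partial_1)^q\widetilde\Psi_i$ for a row $\widetilde\Psi_i$ of functions with the same supporting cubes. At each point $x$, only $O(1)$ entries of $\widetilde\Psi_i(x)$ are nonzero, and these are $O(2^{i(d/2-q)})$. Integration by parts gives

$$\operatorname{tr}\Psi_i^*\mathcal E[XY]=\int_D\big(\partial_1^q\mathcal E[X\,c(x)]\big)(x)\,dx,\qquad c(x)=Y\widetilde\Psi_i(x)^\top,\qquad|c(x)|_\infty\lesssim2^{-jq}.$$

Inside the square brackets, $x$ is a frozen parameter.

**Step 4: Summation.** Divide (A.4) by $\varepsilon N_{j+1}$ and sum over $j<J$. We obtain

$$\beta_0-\beta_J=\int_D(\partial_1^q\mathcal Ev_x)(x)\,dx,\qquad v_x=\sum_{l\le J+1}\Psi_lc_l(x)+\mathcal K_\nu\sum_{l\le J+1}2^{2sl}\Psi_lc_l'(x),$$

with $|c_l(x)|_\infty+|c_l'(x)|_\infty\lesssim2^{-l(q+d)}$.

Convolution with the Matérn kernel is a Bessel potential of order $2s$, so it maps $\Lambda^{r-2s}(\mathbb R^d)$ boundedly into $\Lambda^r(\mathbb R^d)$. Applying (A.2) with $t=r$ and $t=r-2s$ yields

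$$\|v_x\|_{\Lambda^r}\lesssim\max_{0\le l\le J+1}2^{l(r-q-d/2)}.$$

Together with Step 2, this gives

$$\tfrac12\le\beta_J\lesssim\|\mathcal E\|\,\max\{1,\ n^{(r-q)/d-1/2}\},$$

which is the lower bound. ∎

### A.2 Proof of Theorem 2

After a translation and a dilation, we may assume $D\subset(0,\frac14)^d$. We use the notation $e_j(x)=e^{2\pi\mathrm ij\cdot x}$, $\widehat f(\omega)=\int f(x)e^{-2\pi\mathrm i\omega\cdot x}dx$ and $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$. Operators and the pairing $\langle\cdot,\cdot\rangle$ are extended complex-linearly. Periodic functions have period one and are restricted to $D$ before $\mathcal E$ is applied. Fix a real $\eta\in C_c^\infty(D)$ with $\int\eta=1$. Let $\xi_j=\xi_{-j}$, $j\in\mathbb Z^d$, be uniform random signs that are independent apart from this symmetry.

The first lemma splits a difference of two scales into pairs of bumps that can be placed on opposite sides of the boundary.

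**Lemma A.2.** *There are an even $\varphi\in C_c^\infty(\mathbb R^d)$ with $\varphi(0)=1$, a radius $\rho>0$, and finitely many pairs $(g,g')$ of real functions with the following properties.*

1. *The function $\theta=\varphi-\varphi(2\,\cdot)$ satisfies $\widehat\theta=\sum_{(g,g')}\widehat g\,\widehat{g'}$.*
2. *Each $g'$ lies in $C_c^\infty$. Each $g$ equals $\Delta^M\zeta$ for an integer $M>s$ and an even $\zeta\in C_c^{2M+d+1}(B(0,\rho))$. In particular, $|\widehat g(\omega)|\lesssim|\omega|^{2M}\langle\omega\rangle^{-2M-d-1}$.*
3. *For each pair and all small $h>0$, the following set has measure $\gtrsim h$:*
$$X=\{x:\overline B(x,\rho h)\subset D,\ \ (x+h\operatorname{supp}g')\cap\overline D=\emptyset\}.$$

*Proof.* Choose an even $V_0\in C_c^\infty$ that equals $c|x|^{2M}$ near the origin, with $c$ such that $\Delta^MV_0=1$ there. Put $\varphi=\Delta^MV_0$. Then $\theta=\Delta^MV$, where $V=V_0-2^{-2M}V_0(2\,\cdot)$ is supported in an annulus $\rho_0\le|z|\le\rho_1$ with $\rho_0>0$.

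For $y\ne0$, every point of $D$ leaves $D$ after at most $1+\operatorname{diam}(D)/|y|$ steps of size $y$. So that many translates of $D\setminus(D-y)$ cover $D$, and $|D\setminus(D-y)|\ge c_1|y|$ for small $y$. Since $D$ is Lipschitz, the $t$-neighborhood of $\partial D$ has measure at most $c_2t$ for small $t$. Put $\rho=c_1\rho_0/(4c_2)$. For $z$ in the annulus, the points $x$ with

$$\overline B(x,\rho h)\subset D\quad\text{and}\quad\overline B(x+hz,\rho h)\cap\overline D=\emptyset$$

then form a set of measure at least $c_1\rho_0h-2c_2\rho h=c_1\rho_0h/2$.

By a partition of unity, write $V$ as a finite sum of smooth functions $V_m$, $m\ge1$, each supported in a ball of radius $\rho$ centered in the annulus. For large $M'$, cutting off a radial fundamental solution of $\Delta^{M'}$ gives $\delta_0=\Delta^{M'}\zeta_1+\zeta_2$ with even $\zeta_1,\zeta_2\in C_c^{2M+d+1}(B(0,\rho))$. Therefore

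$$\theta=\sum_m\big(\Delta^M\zeta_1*\Delta^{M'}V_m+\Delta^M\zeta_2*V_m\big),$$

and these convolution factors are the required pairs. ∎

The second lemma bounds random sums simultaneously for all error operators. Fix $\tau\in(r,2s)$. For a periodic function $v$ with Fourier coefficients $\widehat v(j)$, put $|v|_\tau=\sum_j\langle j\rangle^\tau|\widehat v(j)|$. Call a family $(\pi_\alpha)$ of products of at most three signs *almost orthogonal* if no random variable occurs in it more than $36$ times.

**Lemma A.3.** *Let $(\pi_\alpha)$ be almost orthogonal, let $i_\alpha\in\mathbb Z^d$, and let $v_\alpha$ be deterministic periodic functions with $\sum_\alpha|v_\alpha|_\tau<\infty$.*

*(a) $\ \mathbb E\big\|\sum_\alpha\pi_\alpha v_\alpha\big\|_{\Lambda^r}\lesssim\big(\sum_\alpha|v_\alpha|_\tau^2\big)^{1/2}$.*

*(b) There is a random variable $Z$ with $\mathbb EZ\lesssim\big(\sum_\alpha\langle i_\alpha\rangle^{-2q}|v_\alpha|_\tau^2\big)^{1/2}$ such that every bounded $T:\Lambda^r\to C^q(\overline D)$ satisfies*

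$$\Big|\sum_\alpha\pi_\alpha\langle\eta e_{i_\alpha},Tv_\alpha\rangle\Big|\le Z\|T\|.$$

*Proof.* (a) Let $\mathcal J$ be the Fourier multiplier $\langle j\rangle^\tau$, and choose a finite $t\ge2$ with $t>d/(\tau-r)$. The Sobolev embedding gives $\|v\|_{\Lambda^r}\lesssim\|\mathcal Jv\|_{L^t([0,1]^d)}$. By Bonami's (1970) inequality, the $L^t$ norm of a polynomial of degree at most three in independent signs is at most a constant times its $L^2$ norm. Distinct products of signs are orthogonal. Hence, at each point $z$,

$$\Big(\mathbb E\Big|\sum_\alpha\pi_\alpha\mathcal Jv_\alpha(z)\Big|^t\Big)^{2/t}\lesssim\sum_\alpha|\mathcal Jv_\alpha(z)|^2\le\sum_\alpha|v_\alpha|_\tau^2.$$

Raising this to the power $t/2$ and integrating over $z$ proves (a).

(b) Divide the indices with $i_\alpha\ne0$ into $d$ classes, according to a coordinate $l$ in which $i_\alpha$ is largest in absolute value. Integrate by parts $q$ times in that coordinate. The sum over the class becomes

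$$\int_D\partial_l^q\big(\eta\,Tv_y\big)(y)\,dy,\qquad v_y=\sum_\alpha\pi_\alpha(-2\pi\mathrm i\,i_{\alpha,l})^{-q}e_{i_\alpha}(y)\,v_\alpha,$$

where $y$ is frozen in $v_y$. This is at most $C\|T\|\int_D\|v_y\|_{\Lambda^r}dy$ in absolute value, and (a) applies to each $v_y$. The indices with $i_\alpha=0$ are treated in the same way, without integrating by parts. ∎

For each fixed $t\in\mathbb Z^d\setminus\{0\}$, the following families are almost orthogonal:

$$(\xi_j)_j,\qquad(\xi_j\xi_{j+t})_j,\qquad(\xi_i\xi_j)_{i\ne\pm j},\qquad(\xi_i\xi_j\xi_{j+t})_{i,j}. \tag{A.5}$$

Indeed, a product without cancellation determines its indices up to sign and order. In the second family, cancellation forces $j=-t/2$. In the fourth, a product reduces to $\xi_l$ only if two of $i,j,j+t$ agree up to sign and the third is $\pm l$. This leaves at most ten pairs $(i,j)$.

**Step 1: The prior.** Let $\chi\in C_c^\infty((-\frac12,\frac12)^d)$ be real, even and equal to one on $[-\frac14,\frac14]^d$. With $\lambda_j=\langle j\rangle^{-2s}$, define

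$$\Phi=\Phi_0+\varepsilon\chi\sum_j\xi_j\lambda_je_j.$$

This function is real and even. Since $\widehat\chi$ decays rapidly,

$$|\widehat\Phi(\omega)-\widehat\Phi_0(\omega)|\le\varepsilon\sum_j\lambda_j|\widehat\chi(\omega-j)|\le C\varepsilon\,\widehat\Phi_0(\omega).$$

Fix $\varepsilon>0$ with $C\varepsilon\le\delta$. For every choice of signs, $k$ is admissible by (F2) and $\mathbb H=H^s(D)$.

The Fourier coefficients $\lambda_j^0=(\widehat\chi*\widehat\Phi_0)(j)$ of $\chi\Phi_0$ are real and even, and $|\lambda_j^0|\lesssim\lambda_j$. Let $\mathcal K_0$ and $\mathcal A$ be the periodic Fourier multipliers with symbols $\lambda_j^0$ and $\xi_j\lambda_j$. For $f$ supported in $D$, we have

$$\mathcal Kf=\mathcal K_0f+\varepsilon\mathcal Af\quad\text{on }D.$$

**Step 2: The coarsest and finest scales.** For any $\mathcal L$ and $\Sigma$ with $n$ observations, set

$$\beta(h)=\int_D\eta(y)\,\mathcal E\big[\varphi((y-\cdot)/h)\big](y)\,dy.$$

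Fix $h_0>0$ so small that Lemma A.2 applies for $h\le h_0$, and that the supports of $\varphi$, $\theta$ and all $g,g'$, scaled by $h_0$, lie in $B(0,\frac14)$. Then $|\beta(h_0)|\lesssim\|\mathcal E\|$.

The operator $Q_hv=\varphi(\cdot/h)*(\eta v)$ has norm $O(h^d)$ on $H^s(D)$. Since $\varphi(0)\int\eta=1$, (4.2) gives

$$|1-\beta(h)|=\Big|\sum_i\ell_i[Q_h\mathcal K\ell_i]\Big|\lesssim nh^d. \tag{A.6}$$

In the next two steps we prove that, for $h\le h_0$,

$$|\beta(h)-\beta(h/2)|\le Z_h\|\mathcal E\|,\qquad\mathbb EZ_h\lesssim h^{(d-1)/2+q-\tau}, \tag{A.7}$$

where $Z_h$ depends on the signs but not on $\mathcal L$ or $\Sigma$.

**Step 3: Neighboring scales.** Fix a pair $(g,g')$ and its set $X$. For $x\in X$, put $g_x=h^{-d}g((\cdot-x)/h)$ and define $g_x'$ likewise. Then $g_x$ is supported in $D$, while the periodization of $g_x'$ vanishes on $D$. Define the summable sequences

$$a_j=\widehat{g'}(hj)/\lambda_j,\qquad b_j=\widehat g(hj)\lambda_j^0/\lambda_j.$$

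For $c\in\{a,b\}$, define the real functions

$$F_x^c=\eta\sum_j\xi_jc_je_{-j}(x)e_j,\qquad R_x^c=\sum_{t\ne0}\widehat\eta(t)\sum_j\xi_j\xi_{j+t}\,c_j\lambda_{j+t}\,e_{-j}(x)e_{j+t}.$$

The expansion of $\mathcal AF_x^c$ is that of $R_x^c$ with the term $t=0$ included. Since $\widehat\eta(0)=1$ and $\xi_j^2=1$,

$$\mathcal AF_x^a=g_x'+R_x^a,\qquad\mathcal AF_x^b=\mathcal K_0g_x+R_x^b.$$

It follows that, on $D$,

$$\mathcal KF_x^a=\mathcal K_0F_x^a+\varepsilon R_x^a,\qquad\mathcal K(\varepsilon g_x-F_x^b)=\varepsilon^2\mathcal Ag_x-\mathcal K_0F_x^b-\varepsilon R_x^b.$$

The boundary is used in the first identity, from which $g_x'$ has disappeared. Applying (4.1) to $F_x^a$ and $\varepsilon g_x-F_x^b$ gives

$$\begin{aligned}\varepsilon^2\langle F_x^a,\mathcal E\mathcal Ag_x\rangle={}&\langle F_x^a,\mathcal E\mathcal K_0F_x^b\rangle-\langle F_x^b,\mathcal E\mathcal K_0F_x^a\rangle\\&+\varepsilon\langle F_x^a,\mathcal ER_x^b\rangle-\varepsilon\langle F_x^b,\mathcal ER_x^a\rangle\\&+\varepsilon\langle g_x,\mathcal E[\mathcal K_0F_x^a+\varepsilon R_x^a]\rangle.\end{aligned} \tag{A.8}$$

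We average (A.8) over $x\in X$. Put $m_j=|X|^{-1}\int_Xe_{-j}$. Then $m_0=1$, and Parseval's identity gives

$$\sum_j|m_j|^2=|X|^{-1}\lesssim h^{-1}.$$

The three pairings in the first line of (A.8) average to

$$\sum_{i,j}\xi_i\xi_jm_{i+j}\,c_i\,\langle\eta e_i,\mathcal EW_j\rangle, \tag{A.9}$$

where $(c_i,W_j)$ is, respectively,

$$\big(a_i,\ \widehat g(hj)\lambda_je_j\big),\qquad\big(a_i,\ b_j\mathcal K_0[\eta e_j]\big),\qquad\big(b_i,\ a_j\mathcal K_0[\eta e_j]\big).$$

The two pairings in the second line average to

$$\sum_{t\ne0}\widehat\eta(t)\sum_{i,j}\xi_i\xi_j\xi_{j+t}\,m_{i+j}\,c_ic_j'\lambda_{j+t}\,\langle\eta e_i,\mathcal Ee_{j+t}\rangle, \tag{A.10}$$

with $(c,c')=(a,b)$ and $(c,c')=(b,a)$.

Consider the terms with $j=-i$ in (A.9), summed over all pairs $(g,g')$. On the left of (A.8), Lemma A.2 and Poisson summation show that they contribute

$$\varepsilon^2\sum_i\widehat\theta(hi)\langle\eta e_i,\mathcal Ee_{-i}\rangle=\varepsilon^2h^{-d}\big(\beta(h)-\beta(h/2)\big).$$

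On the right they cancel, because $\widehat g$ and $\widehat\theta$ are even and hence

$$\sum_{(g,g')}a_ib_{-i}=\widehat\theta(hi)\lambda_i^0/\lambda_i^2=\sum_{(g,g')}b_ia_{-i}.$$

To prove (A.7), it thus suffices to bound all other terms by $Z\|\mathcal E\|$, with $Z$ independent of $\mathcal L,\Sigma$ and $\mathbb EZ\lesssim h^{q-\tau-(d+1)/2}$.

**Step 4: The remaining terms.** Put $\bar a_j=|a_j|$ and $\bar b_j=|\widehat g(hj)|$, so that $|b_j|\lesssim\bar b_j$. The rapid decay of $\widehat{g'}$ and the bound on $\widehat g$ in Lemma A.2 give

$$\begin{aligned}\|\langle i\rangle^{-q}\bar a_i\|_{\ell^2}&\lesssim h^{q-2s-d/2},&\qquad\sup_j\langle j\rangle^{\tau-2s}\bar b_j&\lesssim h^{2s-\tau},\\ \|\langle i\rangle^{-q}\bar b_i\|_{\ell^2}&\lesssim h^{q-d/2},&\sup_j\langle j\rangle^{\tau-2s}\bar a_j&\lesssim h^{-\tau}.\end{aligned}$$

So, for both $(c,c')=(a,b)$ and $(c,c')=(b,a)$,

$$\|m\|_{\ell^2}\ \|\langle i\rangle^{-q}\bar c_i\|_{\ell^2}\ \sup_j\langle j\rangle^{\tau-2s}\bar c_j'\lesssim h^{q-\tau-(d+1)/2}. \tag{A.11}$$

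We also have $\langle j+t\rangle^{\tau-2s}\lesssim\langle j\rangle^{\tau-2s}\langle t\rangle^{2s}$ and $\sum_t|\widehat\eta(t)|\langle t\rangle^{2s}<\infty$. In each case of (A.9), this yields $|W_j|_\tau\lesssim\langle j\rangle^{\tau-2s}\bar c_j'$, where $c'$ is the sequence other than $c$. There are four kinds of terms.

- *Terms of (A.9) with $i\ne\pm j$.* By (A.5), Lemma A.3(b) applies. It gives $(\mathbb EZ)^2\lesssim\sum_{i,j}\langle i\rangle^{-2q}\bar c_i^2|m_{i+j}|^2|W_j|_\tau^2$. Summing first over $j$ bounds $\mathbb EZ$ by a multiple of the left side of (A.11).
- *Terms of (A.9) with $i=j\ne0$.* Lemma A.3(b), applied to each term separately, bounds their sum by $C\|\mathcal E\|\sum_i|m_{2i}|\langle i\rangle^{-q}\bar c_i|W_i|_\tau$. The Cauchy–Schwarz inequality leads to (A.11) again.
- *The sums (A.10).* For fixed $t$, (A.5) and Lemma A.3(b) give a multiple of $\langle t\rangle^{2s}$ times the left side of (A.11). We then sum over $t$ with the weights $|\widehat\eta(t)|$.
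- *The last line of (A.8).* Since $g=\Delta^M\zeta$ with $2M\ge q$, integration by parts gives $|\langle g_x,v\rangle|\lesssim h^q\|v\|_{C^q(\overline D)}$. Apply Lemma A.3(a) to $\mathcal K_0F_x^a$ and to each summand $t$ of $R_x^a$. Uniformly in $x$,
$$\mathbb E\|\mathcal K_0F_x^a+\varepsilon R_x^a\|_{\Lambda^r}\lesssim\|\langle j\rangle^{\tau-2s}\bar a_j\|_{\ell^2}\lesssim h^{-\tau-d/2}.$$
This term therefore has $\mathbb EZ\lesssim h^{q-\tau-d/2}$, which is smaller than required.

This proves (A.7).

**Step 5: Summation.** Let $\gamma\ge0$ with $\gamma>r-q-\frac{d-1}2$. Choose $\tau\in(r,2s)$ with $\gamma>\tau-q-\frac{d-1}2$, and put $h_l=2^{-l}h_0$. By (A.7), the sum $S=\sum_lh_l^\gamma Z_{h_l}$ has finite expectation, so it is almost surely finite. Fix signs for which this holds for all $q$ and all permitted rational $r$ and $\gamma$.

By (A.6), there is $J$ with $h_J\gtrsim n^{-1/d}$ and $\beta(h_J)\ge1/2$. Telescoping gives

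$$\tfrac12\le\beta(h_J)\le\big(C+Sh_J^{-\gamma}\big)\|\mathcal E\|\lesssim n^{\gamma/d}\|\mathcal E\|.$$

For general $r$ and $\gamma$, apply this to permitted rationals $r'\ge r$ and $0\le\gamma'\le\gamma$, and use $\Lambda^{r'}\hookrightarrow\Lambda^r$. ∎

### A.3 Proof of Corollary 3.1

Choose $r'>r$ below the same threshold. Suppose that the set of convergence is not meager. By the Banach–Steinhaus theorem, the operators $\mathcal E_m:\Lambda^r\to C^q(\overline D)$ are uniformly bounded. The set of convergence is then a closed nonmeager subspace, hence all of $\Lambda^r$. The convergence is uniform on the unit ball of $\Lambda^{r'}$, which is relatively compact in $\Lambda^r$. This contradicts $\inf_n\operatorname{err}_n(k;r',q)>0$. ∎

### A.4 Proof of Theorem 3

(a) We first construct a Hilbert space $\mathbb G\subset C^q(\overline D)$ that contains $\Lambda^r$ compactly and $\mathbb H$ densely. Choose $t\in(q+d/2,r)$. Then $\Lambda^r\hookrightarrow H^t(D)\hookrightarrow C^q(\overline D)$, and the first embedding is compact. Let $(f_i)$ be an orthonormal basis of $H^t(D)$ consisting of functions smooth up to the boundary. By full support, there are $f_{il}\in\mathbb H$ with $\|f_i-f_{il}\|_{C^q}\le4^{-i-l}$. The map

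$$\mathbb H\oplus H^t(D)\oplus\ell^2(\mathbb N^2)\to C^q(\overline D),\qquad(v,f,c)\mapsto v+f+\sum_{i,l}c_{il}2^{i+l}(f_i-f_{il})$$

is bounded. Equip its range with the quotient Hilbert norm, and let $\mathbb G$ be the closure of $\mathbb H$ in it. In this norm $\|f_i-f_{il}\|\le2^{-i-l}$. Hence $\mathbb G$ contains every $f_i$, and so it contains $H^t(D)$ continuously.

Let $\iota:\mathbb H\to\mathbb G$ be the inclusion and $T=\iota\iota^*$. The operator $T$ is positive, and it is injective because $\iota$ has dense range. Observe the first $n$ coefficients in an orthonormal basis of $\mathbb G$, with $\Sigma=\lambda I$. If $\Pi_n$ is the corresponding orthogonal projection, formula (2.1) becomes

$$T\Pi_n(\Pi_nT\Pi_n+\lambda)^{-1}\Pi_n.$$

As $n\to\infty$, this converges strongly to $T(T+\lambda)^{-1}$. As $\lambda\to0$, the latter converges strongly to $I$. Both limits are uniform on the unit ball of $\Lambda^r$, which is relatively compact in $\mathbb G$. The error can therefore be made arbitrarily small.

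These observations lie in $\mathbb G'$. Since $\mathbb G$ is a Hilbert space embedded injectively in $C^q(\overline D)$, they are limits in $\mathbb G'$ of bounded functionals on $C^q(\overline D)$, which are also bounded on $\mathbb B$. By the continuity property (B.1) below, this replacement changes the error arbitrarily little.

(b) Let $(v_j)$ be an orthonormal basis of $\mathbb H$ consisting of singular vectors of the embedding into $L^2(D)$. The singular values satisfy $\sigma_j\asymp j^{-s/d}$. The functionals $\sigma_j^{-2}\langle v_j,\cdot\rangle$ have the representers $v_j$. Observing the first $n$ of them without noise gives the $L^2$-orthogonal projection $\Pi_n$ onto the span of $v_1,\dots,v_n$.

Let $\|u\|_{\Lambda^r}\le1$. Cutting off a compactly supported extension of $u$ at frequency $n^{1/d}$ gives $u_n$ with $\|u-u_n\|_{L^2}\lesssim n^{-r/d}$ and $\|u_n\|_{\mathbb H}\lesssim n^{(s-r)/d}$. Hence

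$$\|u-\Pi_nu\|_{L^2}\le\|u-u_n\|_{L^2}+\sigma_{n+1}\|u_n\|_{\mathbb H}\lesssim n^{-r/d}.$$

The function $w=\Pi_{2n}u-\Pi_nu$ thus satisfies $\|w\|_{L^2}\lesssim n^{-r/d}$ and $\|w\|_{\mathbb H}\le\sigma_{2n}^{-1}\|w\|_{L^2}\lesssim n^{(s-r)/d}$. Agmon's inequality with $\vartheta=(q+d/2)/s<1$ gives

$$\|w\|_{C^q}\lesssim\|w\|_{L^2}^{1-\vartheta}\|w\|_{H^s}^{\vartheta}\lesssim n^{1/2-(r-q)/d}.$$

The exponent is negative, so summing over $n,2n,4n,\dots$ proves the claim. ∎

## Appendix B. Proofs for Section 4

*Proof of Lemma 4.1.* Let $G=\mathcal L\mathcal K\mathcal L'+\Sigma$, and let $\ell_1,\dots,\ell_n$ be the components of $(G^\dagger)^{1/2}\mathcal L$. Then (2.1) has the stated form, and

$$\Gamma=(G^\dagger)^{1/2}\mathcal L\mathcal K\mathcal L'(G^\dagger)^{1/2}\preceq(G^\dagger)^{1/2}G(G^\dagger)^{1/2}\preceq I.$$

Since $\ell_i[\mathcal Kg]=\langle g,\mathcal K\ell_i\rangle$, we have

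$$\langle f,\mathcal E\mathcal Kg\rangle=\langle f,\mathcal Kg\rangle-\sum_i\langle f,\mathcal K\ell_i\rangle\langle g,\mathcal K\ell_i\rangle,$$

which is symmetric in $f$ and $g$. Finally, $|\ell_i[Q\mathcal K\ell_i]|\le\|Q\|\,\|\mathcal K\ell_i\|_{\mathbb H}^2=\|Q\|\,\Gamma_{ii}\le\|Q\|$. ∎

*Proof of Proposition 4.2.* Let $S\subset\mathbb B$ be compact, and let $\mu$ be a finite signed measure on $S$ that annihilates $\mathbb L|_S$. The Bochner integral $\int_Sv\,d\mu(v)$ is annihilated by $\mathbb L$, so it is zero. Thus $\mu$ annihilates every $\ell\in\mathbb B'$. The first claim follows from the Hahn–Banach theorem in $C(S)$.

With $A=\mathcal L|_{\mathbb H}$, and whenever $AA^*+\Sigma$ is invertible, (2.1) reads

$$\mathcal P=A^*(AA^*+\Sigma)^{-1}\mathcal L. \tag{B.1}$$

As an operator from $\Lambda^r$ to $\mathbb H$, this depends continuously on $\mathcal L$ with respect to uniform convergence on the unit balls of $\mathbb H$ and $\Lambda^r$. Both balls are relatively compact in $\mathbb B$. By Lemma 4.1, any $\mathcal P$ is also produced by the observations $(\ell_i)$ with noise covariance $I-\Gamma$, for which $AA^*+\Sigma=I$. Approximating the $\ell_i$ by elements of $\mathbb L$ proves the second claim. ∎
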